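# Checking Link Prediction Axioms Is Undecidable for Directed Reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

The axiomatic approach to link prediction explains a scoring function through the properties that it satisfies. It presupposes that one can find out whether a function has a proposed property. We show that this fails for one of the four functions to which the approach was first applied. That function is *reliability*, the probability that a directed path survives independent failures.

Fix some terminals in an otherwise arbitrary finite directed graph. For sets $S,T$ of terminals, consider the probability that $S$ reaches $T$. We prove that no algorithm decides whether a finite list of exact equalities between these probabilities implies another one, when the number of terminals is part of the input. Hence no sound and effective proof system derives all such laws. Moreover, no computable function of the number of terminals bounds the size of the smallest graph with the same scores. In contrast, the same question is decidable for the edge-weighted versions of shortest path, the Katz score and hitting time.

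## 1 Introduction

Link prediction functions score pairs of vertices by how plausible a link between them is. Their success varies from one domain to another (Liben-Nowell and Kleinberg 2007), so it is important to understand what each of them assumes. Cohen and Zohar (2015) proposed to express these assumptions as axioms, and did so for shortest path, the Katz score, hitting time and reliability. They suggested comparing the axioms of a function with the behavior of a domain, searching for new properties, and testing combinations of properties for impossibility.

Each of these tasks requires an answer to a basic question: *does a given function satisfy a given property?* We study this question for properties of a very simple form. A new vertex $u$ is linked to a set $S$ of known vertices, and a new vertex $v$ is linked from a set $T$. A property states that if certain choices of $(S,T)$ give the pair $u,v$ equal scores, then two further choices also give equal scores. Such a property mentions no numbers and depends only on the ranking that the function induces.

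For reliability, the score is the probability that $S$ reaches $T$ in directed percolation. When only edges fail, it is also the probability that an independent cascade seeded at $S$ reaches $T$ (Kempe, Kleinberg, and Tardos 2003). Evaluating it on a given graph is #P-hard (Valiant 1979); see Feng, Fu, and Guo (2026) for approximation. Our question instead concerns the laws that hold on all graphs. Such laws include the correlation inequalities of Harris (1960), van den Berg and Kahn (2001) and Gladkov (2024). Closest to our setting, Gladkov and Zimin (2024) ask which connection probabilities among a few vertices can be produced by some graph. They prove that undirected bond percolation cannot simulate site percolation.

A related question is whether the hidden part of a graph can be replaced by a small one. For minimum cuts between $k$ terminals, $2^{2^k}$ vertices suffice (Hagerup et al. 1998). For exact multicommodity flows there is no bound, even with six terminals (Krauthgamer and Mosenzon 2022).

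Undecidability is known for inequalities between homomorphism densities (Hatami and Norine 2011) and for implications between conditional independence statements (Li 2023; Kühne and Yashfe 2022). A recent preprint treats unconditional information inequalities (arXiv:2612.24918). In those settings, one may count arbitrary subgraphs or choose arbitrary joint distributions. Here all failures are independent and only reachability is observed. To our knowledge, no undecidability result was known for this model.

We prove the following.

- For reliability on finite directed graphs, it is undecidable whether a list of ties between scores implies another tie. This remains true if only vertices fail, or if only edges fail. The ties are exact, and the number of terminals is part of the input.
- As a consequence, these laws have no sound and complete effective proof system. It is also undecidable whether a given ranking of the choices $(S,T)$ is induced by some graph, and there is no computable bound on the size of the smallest such graph.
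- For shortest path, Katz and hitting time, with freely chosen edge weights, $O(k^2)$ vertices always suffice and the same questions are decidable.

The proof has to overcome two obstacles. First, we have no control over the hidden part of the graph, where a single vertex might imitate a long path. We use the equality case of Harris's inequality to assign a unique type to each relevant hidden vertex. Second, the rules that we can then impose never conclude, from the surrounding structure, that one particular edge is present. They say only that some connection exists. We therefore synchronize the steps of a computation by the edges that are *missing* from an almost complete bipartite graph.

## 2 Formal Framework

**Graphs.** Graphs are finite and directed, with no self-edges or parallel edges. They carry vertex weights $\nu$ and edge weights $\varepsilon$. A *network* is a graph $G$ with a set $K$ of distinguished vertices of weight 1, called *terminals*.

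For $S,T\subseteq K$, let $G[S,T]$ be obtained by adding two vertices $u,v$, an edge from $u$ to each member of $S$, and an edge from each member of $T$ to $v$. The new vertices and edges have weight 1.

**Link Prediction Functions.** A link prediction function assigns a score $f(G,u,v)\in[0,\infty]$ to each pair of distinct vertices. For a network $G$, we write
$$f_G(S,T)=f(G[S,T],u,v).$$
The *ranking* of $G$ is the total preorder that $f_G$ induces on the pairs $(S,T)$. We consider the four functions of Cohen and Zohar (2015). The first three ignore vertex weights.

**Function 2.1** (Weighted Distance). *Edge weights are nonnegative lengths, and $\mathrm{wdist}(G,u,v)$ is the least length of a path from $u$ to $v$.*

**Function 2.2** (Katz). *Edge weights are nonnegative, and $\mathrm{katz}(G,u,v)$ is the sum, over all walks from $u$ to $v$, of the product of their edge weights. The classical score is the case of equal weights.*

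**Function 2.3** (Hitting Time). *The weights leaving each vertex that is not a sink form a probability distribution. The score $\mathrm{hit}(G,u,v)$ is the expected time for the random walk from $u$ to reach $v$. It is infinite if the walk may never arrive. In $G[S,T]$, the weights leaving $u$ and the members of $T$ are renormalized.*

**Function 2.4** (Reliability). *All weights are real numbers in $[0,1]$. Each vertex and edge survives independently, with probability equal to its weight. The score $\mathrm{rlbty}(G,u,v)$ is the probability that some path from $u$ to $v$ survives, with $u$ treated as surviving.*

Thus $\mathrm{rlbty}_G(S,T)$ is the probability that some member of $S$ reaches some member of $T$. The constants 0 and 1 are themselves scores, obtained from $S=\emptyset$ and from $S=T=\{x\}$.

## 3 Link Prediction Properties

**Ties.** A *tie* over $K$ is an equation $f_G(S,T)=f_G(S',T')$, where $S,T,S',T'\subseteq K$.

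**Property 1. TIE PROPERTY.** A *tie property* consists of a finite set $K$, a finite list of ties over $K$ called premises, and one further tie called the conclusion. A function satisfies the property if the conclusion holds in every network with terminal set $K$ in which the premises hold.

For example, the Alternatives axioms of Cohen and Zohar compute the score of a source by aggregating over its outgoing edges. Whatever the aggregate, they imply the tie property
$$f_G(\{x\},T)=f_G(\{x'\},T)\ \Longrightarrow\ f_G(\{x,y\},T)=f_G(\{x',y\},T)$$
for distinct $x,x',y$. Reliability violates this property, since $y$ may share an unreliable vertex with $x$ and not with $x'$.

**Removing Vertices.** Cohen and Zohar propose three axioms for reliability.

- *0-PG.* Suppose that $u,v$ are the only vertices and that there is no edge other than, possibly, $(u,v)$. Then the score is $\varepsilon(u,v)\nu(v)$ if this edge is present, and 0 otherwise.
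- *$\Upsilon_{\mathrm{spath}}$-Rel.* Apart from $u$ and $v$, vertices and edges on no simple path from $u$ to $v$ can be deleted without changing the score.
- *RemV.* For $y\ne u,v$, we have $f(G,u,v)=\nu(y)f(G_y,u,v)+(1-\nu(y))f(G_{-y},u,v)$.

Here $G_{-y}$ is $G$ without $y$. The graph $G_y$ also has an edge $(x,z)$ of weight $\varepsilon(x,y)\varepsilon(y,z)$ for each path $x,y,z$ with $x\neq z$. Parallel edges are merged as independent alternatives.

These axioms need a restriction when edges can fail. Take edges $(u,y)$, $(z_1,v)$, $(z_2,v)$ of weight $1/2$, edges $(y,z_1)$, $(y,z_2)$ of weight 1, and vertex weights 1. Reliability is $3/8$ in $G$ and $7/16$ in $G_y$, so RemV fails.

On graphs whose edges all have weight 1, the three axioms do characterize reliability. It satisfies RemV by conditioning on $y$, and it clearly satisfies the other two. Conversely, RemV reduces every score to graphs with two vertices, where the other axioms determine it.

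## 4 Deciding Properties of Link Prediction Functions

We now state our results.

**Theorem 4.1.** *From a Turing machine $\mathcal M$, one can compute a tie property such that:*

1. *If $\mathcal M$ does not halt on the blank tape, then $\mathrm{rlbty}$ satisfies the property.*
2. *If $\mathcal M$ halts, then $\mathrm{rlbty}$ violates it on a network with edge weights 1 and vertex weights in $\{1/2,1\}$. It also violates it on a network with vertex weights 1 and edge weights in $\{1/2,1\}$.*

**Corollary 4.2.** *For reliability on directed graphs:*

1. *The set of satisfied tie properties is $\Pi^0_1$-complete. In particular, no recursively enumerable proof system derives exactly these properties.*
2. *It is undecidable, given $K$ and a total preorder on the pairs $(S,T)$, whether this preorder is the ranking of some network.*
3. *For every computable function $g$, there are $k$ and a network with $k$ terminals such that every network with the same ranking has more than $g(k)$ vertices.*
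4. *On graphs with edge weights 1, it is undecidable whether any link prediction function satisfies 0-PG, $\Upsilon_{\mathrm{spath}}$-Rel, RemV and a given tie property.*

**Theorem 4.3.** *Let $f$ be $\mathrm{wdist}$, $\mathrm{katz}$ or $\mathrm{hit}$, with edge weights as in Section 2. For every network $G$ with $k$ terminals, there is a network $G'$ with at most $2k^2+k$ vertices and $f_{G'}=f_G$. It is decidable whether $f$ satisfies a given tie property, and whether a given preorder is the ranking of some network.*

Theorem 4.1 is proved in Sections 5 and 6. For the other two results we use the theorem of Tarski (1951) that the first-order theory of the ordered field of real numbers is decidable.

*Proof of Corollary 4.2.* On a fixed graph, reliability scores are polynomials in the weights. We can therefore decide whether some choice of weights on that graph violates a given property. Enumerating graphs shows that the violated properties are recursively enumerable. With Theorem 4.1, this gives (1).

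Whether a network violates a tie property depends only on its ranking, and there are finitely many preorders for each $K$. An algorithm for (2) would thus contradict (1). If (3) failed for $g$, it would suffice to examine graphs with at most $g(|K|)$ vertices, again contradicting (1).

In (4), the only candidate is reliability, by Section 3. On this class of graphs, it satisfies the property of Theorem 4.1 exactly when $\mathcal M$ does not halt. ∎

*Proof of Theorem 4.3.* Call a walk of positive length *direct* if its ends are terminals and its interior contains no terminal. Every walk between terminals splits uniquely into direct walks.

For wdist, keep only the terminals. Join $x$ to $y\neq x$ by an edge whose length is that of a shortest direct walk, if there is one.

For katz, let $W_{xy}\in[0,\infty]$ be the total weight of the direct walks from $x$ to $y$, allowing $x=y$. Replace these walks by a path $x,p,y$ through a new vertex, with weights $W_{xy}$ and 1. If $W_{xy}=\infty$, use weights 1 and 1, and attach to $p$ a cycle of length two with weights 1.

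For hit, keep the edges between terminals. Replace the edges from a terminal $x$ to non-terminals, if their total weight is positive, by one edge of that weight to a new vertex $p$. In the original graph, condition on a step from $x$ to a non-terminal. Let $\pi_y$ be the probability that the next terminal is $y$, and let $\tau\ge1$ be the expected number of further steps until a terminal is reached. Add an edge of weight $r$ from $p$ to a new vertex $p'$, an edge of weight 1 back, and edges $(p,y)$ of weight $(1-r)\pi_y$. If $\sum_y\pi_y=1$, choose $r$ so that $(1+r)/(1-r)=\tau$. This preserves the law of the next terminal and the expected time to reach it, which determine the hitting times. If $\sum_y\pi_y<1$, take $r=1$. The hitting time from $x$ to $v$ is then infinite in both graphs, for all $S,T$.

Only finitely many graphs now have to be examined. On each of them, the scores are first-order definable from the weights. A distance is a minimum of finitely many sums. Katz scores and hitting times are coordinates of the least solution in $[0,\infty]$ of a linear system with nonnegative coefficients, and we can enumerate the possible sets of infinite coordinates. Tarski's theorem completes the proof. ∎

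## 5 Computations in Typed Graphs

We first encode halting by combinatorial rules, without probabilities. Universal constraints combined with reachability are a known source of undecidability (Immerman et al. 2004). We need to manage with two restricted kinds of constraint, which Section 6 will express by ties.

**Typed Graphs.** A *typed graph* is an unweighted graph in which each vertex has a type from a finite set. For a set $X$ of vertices, write $\alpha\leadsto_X\beta$ if there is a path inside $X$ from a vertex of type $\alpha$ to a vertex of type $\beta$. A single vertex counts as a path. The two kinds of rule are as follows.

- $\mathrm{Ban}(\alpha,\delta)$, for $\alpha\ne\delta$, states that no edge leads from a vertex of type $\alpha$ to a vertex of type $\delta$.
- $\mathrm{Bridge}(\Theta;\alpha,\beta,\delta)$ is defined for a set $\Theta$ of types containing $\alpha,\beta,\delta$, with $\delta\notin\{\alpha,\beta\}$. It concerns every vertex set $X$ whose types lie in $\Theta$. If $\alpha\leadsto_X\beta$ and $X$ contains a vertex of type $\delta$, it requires that $\alpha\leadsto_X\delta$.

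**Words.** We may assume that $\mathcal M$ is deterministic, never leaves the left end of its one-way tape, and runs for at least two steps. Let $\Gamma$ consist of the tape symbols, the pairs of a state and a tape symbol, and a separator $\#$. Write $\square$ for the blank and $\iota$ for the initial state on a blank. A symbol is *halting* if it contains a halting state.

Let $F:\Gamma^3\to\Gamma$ be the usual rule that updates a cell from its own content and that of its two neighbors. Separators stay fixed, and a head that moves onto a separator disappears. For $n\ge3$, define a sequence $c^{(n)}$ by
$$c_0\cdots c_n=\#\,\iota\,\square^{n-2}\,\#,\qquad c_{n+i}=F(c_{i-1},c_i,c_{i+1})\quad(i\ge1).\tag{1}$$
It lists the configurations of $\mathcal M$ on $n-1$ cells. If some $c^{(n)}$ contains a halting symbol, then $\mathcal M$ halts. If $\mathcal M$ halts, then for all large $n$ the sequence contains a halting symbol, and the first one lies beyond position $2n$.

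A *letter* consists of a left, a middle and a right symbol from $\Gamma$, a *stage* in $\{0,\dots,5\}$, and a *residue* in $\mathbb Z_3$. At stages $0,1,2,3$ the middle symbol must be $\#,\iota,\square,\#$, respectively. At stages 0 and 3 the residue must be 0. A letter $w'$ is a *successor* of $w$ if:

- the middle symbol of $w$ is not halting;
- the left and middle symbols of $w'$ are the middle and right symbols of $w$;
- the residue increases by one; and
- the pair of stages is one of $01,12,22,23,34,45,55$.

A letter is *initial* if its stage is 0. It is *final* if its stage is 5 and its middle symbol is halting. A *word* is a sequence $w_0,\dots,w_m$ that leads by successors from an initial letter to a final letter.

A word *spells* the sequence $c_0\cdots c_m$ of its middle symbols, in which $c_m$ is the only halting symbol. Stages $0,1,3,4$ occur exactly once, at positions $0,1,n,n+1$. Here $n\ge3$ is a multiple of 3, we have $m\ge n+2$, and $c_0\cdots c_n$ is as in (1).

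**Types.** For each $j\in\{0,\dots,5\}$ and each letter $w$, there is a *receiver* type $\mathsf r(j,w)$ and a *sender* type $\mathsf s(j,w)$. They inherit the stage and residue of $w$. Let $\Lambda_j$ be the set of types with index $j$, and let $\Lambda=\bigcup_j\Lambda_j$.

Let $I_j\subseteq\Lambda_j$ consist of the receivers with initial letters, and let $Z_j\subseteq\Lambda_j$ consist of the senders with final letters. A *$j$-track* is a path that has all its types in $\Lambda_j$, starts with a type in $I_j$, and ends with a type in $Z_j$.

We compare tracks within three *triangles*:
$$\Delta_1=\{0,1,2\},\qquad\Delta_2=\{2,3,4\},\qquad\Delta_3=\{4,5,0\}.$$
Two distinct indices share at most one triangle. The *anchor* of an index in a triangle is stage 0, with one exception: the anchor of index 0 in $\Delta_3$ is stage 3. Going around the three triangles will therefore compare a word with its own shift by $n$.

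A *cross pair* is a pair $(\mathsf s(j,w),\mathsf r(k,w'))$ such that $j\ne k$ lie in a common triangle and the residue of $w'$ is one less than that of $w$. Anchors are taken in that triangle. The pair is *anchored* if the stage of $w$ is one more than the anchor of $j$ and the stage of $w'$ is the anchor of $k$. The pair is *wrong* in either of two cases:

- both anchors are 0, and the right symbol of $w'$ differs from the middle symbol of $w$;
- $(j,k)=(4,0)$, and the right symbol of $w'$ differs from the value of $F$ on the three symbols of $w$.

**Rules.** We impose three families of rules.

**(R1)** All ordered pairs of distinct types are banned, except for the following: the pairs $(\mathsf r(j,w),\mathsf s(j,w))$; the pairs $(\mathsf s(j,w),\mathsf r(j,w'))$ with $w'$ a successor of $w$; and the cross pairs that are not anchored.

**(R2)** For every wrong cross pair $(\alpha,\delta)$, we impose $\mathrm{Bridge}(\{\alpha,\delta\};\alpha,\alpha,\delta)$. Equivalently, each vertex of type $\alpha$ has an edge to each vertex of type $\delta$.

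**(R3)** Let $(j,k,l)$ be any ordering of a triangle, and let $\rho\in\mathbb Z_3$. We impose $\mathrm{Bridge}(\Theta;\alpha,\beta,\delta)$ for every set $\Theta=\{\alpha,\lambda_1,\lambda_2,\lambda_3,\beta,\delta\}$ of the following form.

| | $\alpha$ | $\lambda_1$ | $\lambda_2$ | $\lambda_3$ | $\beta$ | $\delta$ |
|---|---|---|---|---|---|---|
| kind | sender | receiver | sender | receiver | sender | receiver |
| index | $j$ | $j$ | $j$ | $k$ | $k$ | $l$ |
| residue | $\rho$ | $\rho+1$ | $\rho+1$ | $\rho$ | $\rho$ | $\rho-1$ |

Comparing residues shows that (R1) permits at most the following edges between distinct types of such a set $\Theta$:
$$\alpha\to\lambda_1\to\lambda_2\to\lambda_3\to\beta,\qquad\alpha\to\delta,\qquad\beta\to\delta.\tag{2}$$

**Lemma 5.1.** *If $\mathcal M$ halts, then some typed graph satisfies (R1)–(R3) and has the following form. For each $j$, the subgraph induced by the types in $\Lambda_j$ is exactly one $j$-track. The six tracks have equal length, and types in $I_j\cup Z_j$ occur only at the ends of track $j$.*

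*Proof.* Take a large multiple $n$ of 3, and let $m$ be the first position of a halting symbol in $c^{(n)}$. Set $c_{-1}=\#$. Form the word whose $i$-th letter $w_i$ has symbols $c_{i-1},c_i,c_{i+1}$, with stage 3 at position $n$. Let track $j$ be a path with types
$$\mathsf r(j,w_0),\ \mathsf s(j,w_0),\ \dots,\ \mathsf r(j,w_m),\ \mathsf s(j,w_m).$$

Within a triangle, write $\mathsf r^j_i$ and $\mathsf s^j_i$ for the vertices of track $j$ whose letter lies $i\ge0$ positions after the letter at the anchor stage. For distinct $j,k$ in the triangle and $i\ge1$, call $\mathsf s^j_i$ and $\mathsf r^k_{i-1}$ *partners*. Add an edge from $x$ to $y$ whenever their types form a cross pair and they are not partners.

The types of an anchored pair occur only on the partners $\mathsf s^j_1$ and $\mathsf r^k_0$. Hence (R1) holds.

For partners $\mathsf s^j_i,\mathsf r^k_{i-1}$ with both anchors 0, the two symbols being compared both equal $c_i$. For $(j,k)=(4,0)$, they are $c_{n+i}$ and $F(c_{i-1},c_i,c_{i+1})$. Thus partners never have a wrong pair of types, and (R2) holds.

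Suppose that a set $X$ violates a rule of (R3). No edge joins vertices of equal type. By (2), $X$ therefore contains a path $x,y_1,y_2,y_3,x'$ with types $\alpha,\lambda_1,\lambda_2,\lambda_3,\beta$. It also contains a vertex $z$ of type $\delta$ that receives no edge from $x$ or $x'$. Both $x$ and $x'$ are then partners of $z$. So for some $i\geq1$ we have $z=\mathsf r^l_{i-1}$, $x=\mathsf s^j_i$ and $x'=\mathsf s^k_i$. It follows that $y_2=\mathsf s^j_{i+1}$ and $y_3=\mathsf r^k_i$. These two vertices are partners, which contradicts the edge between them. ∎

**Lemma 5.2.** *If a typed graph satisfies (R1)–(R3) and contains a $j$-track for every $j$, then $\mathcal M$ halts.*

*Proof.* Choose one track for each $j$, and divide it into *blocks*, which are maximal runs of vertices of equal type. By (R1), the blocks alternate between receivers and senders, and their letters form a word. Let this word spell $c^j_0\cdots c^j_{m_j}$.

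Fix a triangle, and name the blocks $\mathsf r^j_i,\mathsf s^j_i$ by counting from the anchor, as above. These blocks have residue $i \bmod 3$. Let $L$ be the largest $i$ for which they exist on all three tracks.

*Claim. For distinct $j,k$ in the triangle and $1\le i\le L$, there is no edge from $\mathsf s^j_i$ to $\mathsf r^k_{i-1}$.*

For $i=1$, the pair of types is anchored, and hence banned. Assume the claim for some $i<L$ and all $j,k$. Suppose that there is an edge from $\mathsf s^j_{i+1}$ to $\mathsf r^k_i$. Let $l$ be the third index, and let $X$ be the union of the blocks
$$\mathsf s^j_i,\quad\mathsf r^j_{i+1},\quad\mathsf s^j_{i+1},\quad\mathsf r^k_i,\quad\mathsf s^k_i,\quad\mathsf r^l_{i-1}.$$
Their types form a set $\Theta$ as in (R3), and the supposed edge gives $\alpha\leadsto_X\beta$. Hence $\alpha\leadsto_X\delta$, so some edge enters the last block from another block of $X$. By (2), this edge starts in $\mathsf s^j_i$ or in $\mathsf s^k_i$. Both cases contradict the induction hypothesis, which proves the claim.

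By (R2), none of the pairs of types in the claim is wrong. When both anchors are 0, this means that $c^j_i=c^k_i$ for $1\le i\le L$.

In $\Delta_1$, the shortest word has a halting symbol at position $L$. The other two words have the same symbol there, so they also end there. The same argument applies to $\Delta_2$. Thus tracks $0,\dots,4$ spell a single sequence $c_0\cdots c_m$.

Let $n$ be the position of stage 3 on track 0. In $\Delta_3$, we have $L=\min(m_5,m-n)<m$. The symbol $c^5_L=c_L$ is not halting, so $L\ne m_5$, and hence $L=m-n$. Applying the claim to $(j,k)=(4,0)$ now gives
$$c_{n+i}=F(c_{i-1},c_i,c_{i+1})\qquad(1\le i\le m-n).$$
So $c_0\cdots c_m$ is a prefix of $c^{(n)}$ that ends in a halting symbol. ∎

## 6 From Rules to Ties

**Configurations.** In analyzing a network, we may subdivide each edge by a vertex that carries its weight, and then delete all vertices of weight 0. Only the *random* vertices, those with weight in $(0,1)$, can now fail. A *configuration* is the set of random vertices that survive. Every configuration has positive probability, so two nested events of equal probability are equal. We write $\omega+x$ for $\omega\cup\{x\}$.

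Reachability events are increasing. A random vertex $x$ is *pivotal* for an increasing event $A$ if there is a configuration $\omega\notin A$ with $\omega+x\in A$. The event depends only on its pivotal vertices.

We use the inequality of Harris (1960): for finitely many independent bits, two increasing events have nonnegative covariance, and so do two decreasing events. Its equality case is well known; Talagrand (1996) gives a quantitative form.

**Lemma 6.1.** *Two increasing events with a common pivotal vertex have positive covariance.*

*Proof.* Let $x$ be pivotal for $A$ and $B$, and let $p$ be its weight. Put $d_A=\Pr(A\mid x\text{ survives})-\Pr(A\mid x\text{ fails})$, and define $d_B$ likewise. Both numbers are positive. The covariance is $p(1-p)d_Ad_B$ plus the average conditional covariance given the state of $x$. That average is nonnegative by Harris's inequality. ∎

**Products.** Let $A_0,\dots,A_r$ be events, where $A_i$ says that a set $S_i$ of terminals reaches a set $T_i$. A *product equation* is a statement
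$$1-\Pr A_0=\prod_{i=1}^r(1-\Pr A_i).$$

**Lemma 6.2.** *For each product equation, one can compute a list of ties, with additional terminals, that implies the equation. Every network satisfying the equation can be extended, by a disjoint part, to satisfy these ties. The extension uses only the weight 1 and weights that are already present.*

*Proof.* Introduce terminals $x_i,y_i$ for $1\le i\le r$. Require that $x_i$ reaches $y_i$ with probability $\Pr A_i$, and that it reaches each other $y_{i'}$ with probability 0. Also require that $\{x_1,\dots,x_r\}$ reaches $\{y_1,\dots,y_r\}$ with probability $\Pr A_0$.

A vertex pivotal for two of the events "$x_i$ reaches $y_i$" would give a path of positive probability from some $x_i$ to some $y_{i'}$ with $i'\ne i$. These events therefore depend on disjoint sets of vertices. They are independent, and the product equation follows.

Conversely, add $r$ disjoint copies of the network. In the $i$-th copy, join $x_i$ to $S_i$ and $T_i$ to $y_i$ by edges of weight 1. ∎

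We may thus use product equations as premises.

**The Property.** For each rule $\mathrm{Bridge}(\Theta;\alpha,\beta,\delta)$ of Section 5, introduce a new type $\gamma$, called its *switch*. Let $\Lambda^+$ be $\Lambda$ together with the switches. In addition to (R1), we ban $(\lambda,\gamma)$ for $\lambda\in\Lambda\setminus\{\beta\}$, and $(\gamma,\lambda)$ for $\lambda\in\Lambda\setminus\{\delta\}$.

Edges between different indices can only lead from senders to receivers. Also, $\beta$ and $\delta$ have different indices in every bridge rule. The bans therefore have the following property.

> $(*)$ If $\mu\in\Lambda^+\setminus\Lambda_j$, then either all pairs $(\lambda,\mu)$ with $\lambda\in\Lambda_j$ are banned, or all pairs $(\mu,\lambda)$ with $\lambda\in\Lambda_j$ are banned.

Take two terminals $a_\lambda,b_\lambda$ for each $\lambda\in\Lambda^+$. For $A,B\subseteq\Lambda^+$, let $R(A,B)$ be the event that some $a_\lambda$ with $\lambda\in A$ reaches some $b_\mu$ with $\mu\in B$. We omit braces around single types. Put $O_j=\Lambda^+\setminus\Lambda_j$, and define
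$$E_\lambda=R(\lambda,\lambda),\qquad U_j=R(O_j,O_j),\qquad W_j=R(O_j\cup I_j,\ O_j\cup Z_j).$$
In the intended network, $E_\lambda$ says that some vertex of type $\lambda$ survives. The premises are as follows.

**(P1)** $\Pr R(\lambda,\Lambda^+)=\Pr E_\lambda=\Pr R(\Lambda^+,\lambda)$ for every $\lambda\in\Lambda^+$.

**(P2)** $1-\Pr R(\Lambda^+,\Lambda^+)=\prod_{\lambda\in\Lambda^+}(1-\Pr E_\lambda)$.

**(P3)** For every banned pair $(\alpha,\delta)$, with $O=\Lambda^+\setminus\{\alpha,\delta\}$,
$$\Pr R(O+\alpha,\ O+\delta)=\Pr R(O,O).$$

**(P4)** For every rule $\mathrm{Bridge}(\Theta;\alpha,\beta,\delta)$ with switch $\gamma$, the terminal $b_\beta$ reaches $a_\gamma$ with probability 1, the terminal $b_\gamma$ reaches $a_\delta$ with probability 1, and $\Pr E_\gamma=\Pr R(I_0,I_0)$. Moreover, with $O=\Lambda^+\setminus(\Theta+\gamma)$ and $B_\gamma=R(O+\alpha,\ O+\delta)$,
$$1-\Pr R(O+\gamma+\alpha,\ O+\gamma+\delta)=(1-\Pr B_\gamma)(1-\Pr E_\gamma).$$

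**(P5)** $\Pr U_j=\Pr U_0$ and $\Pr W_j=\Pr W_0$ for every $j$.

The conclusion is the tie $\Pr W_0=\Pr U_0$.

The events compared in (P1) are nested, so (P1) is equivalent to
$$R(\lambda,\mu)\subseteq E_\lambda\cap E_\mu\qquad\text{for all }\lambda,\mu\in\Lambda^+.\tag{3}$$
Given (3), the event on the left of the product equation in (P4) is $B_\gamma\cup E_\gamma$. That equation then says that $B_\gamma$ and $E_\gamma$ are independent.

**Lemma 6.3.** *If $\mathcal M$ halts, then some network with edge weights 1 and vertex weights in $\{1/2,1\}$ satisfies (P1)–(P5) and violates the conclusion.*

*Proof.* Take the typed graph of Lemma 5.1, and add one vertex of each switch type. Give all typed vertices weight $1/2$. For each vertex $x$ of type $\lambda$, add edges $(a_\lambda,x)$ and $(x,b_\lambda)$. For each bridge rule, add the edges $(b_\beta,a_\gamma)$ and $(b_\gamma,a_\delta)$.

The effect of these last edges is to connect every vertex of type $\beta$ to the switch vertex, and the switch vertex to every vertex of type $\delta$. We regard these connections as edges of the typed graph. They respect all bans. If $X$ is the set of surviving typed vertices, then $R(\lambda,\mu)$ occurs exactly when $\lambda\leadsto_X\mu$. In particular, $E_\lambda$ occurs exactly when $X$ contains a vertex of type $\lambda$. This gives (P1) and (P2).

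In (P3), both events occur if $X$ contains a type from $O$. Otherwise neither occurs, because of the ban.

In (P4), we have $\Pr E_\gamma=1/2=\Pr R(I_0,I_0)$. It remains to show that $B_\gamma$ does not depend on the switch vertex $g$ of type $\gamma$. If $X$ contains a type from $O$, then $B_\gamma$ occurs regardless of $g$. Otherwise, $B_\gamma$ occurs exactly when $\alpha\leadsto_X\delta$. If a path showing this uses $g$, then $\alpha\leadsto_{X\setminus\{g\}}\beta$ and $X$ contains a vertex of type $\delta$. The bridge rule then gives $\alpha\leadsto_{X\setminus\{g\}}\delta$.

Finally, $U_j$ says that some typed vertex outside track $j$ survives, and $W_j\setminus U_j$ says that $X$ is exactly track $j$. The tracks have equal length, so (P5) holds. Also $\Pr W_0>\Pr U_0$. ∎

**Lemma 6.4.** *If any network satisfies (P1)–(P5) and violates the conclusion, then $\mathcal M$ halts.*

*Proof.* We extract a typed graph from the network in four steps.

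Since $U_j\subseteq W_j$, premise (P5) and the failure of the conclusion give a configuration $\omega_j\in W_j\setminus U_j$ for each $j$. No event $E_\mu$ with $\mu\in O_j$ occurs in $\omega_j$. By (3), it follows that $\omega_j\in R(I_j,Z_j)$. Every type lies in some $O_j$, so no $E_\lambda$ is certain. Also $\omega_0\in R(I_0,I_0)$ by (3), so $\Pr E_\gamma>0$ for every switch.

*Step 1: Assigning types.* Let $P_\lambda$ be the set of vertices that are pivotal for $E_\lambda$. By (3) and (P2),
$$\Pr\Big(\bigcap_\lambda\overline{E_\lambda}\Big)=\prod_\lambda\Pr\overline{E_\lambda}>0.$$
For $\lambda\ne\mu$, Harris's inequality bounds the left side from below by
$$\Pr(\overline{E_\lambda}\cap\overline{E_\mu})\prod_{\kappa\ne\lambda,\mu}\Pr\overline{E_\kappa}.$$
So $E_\lambda$ and $E_\mu$ do not have positive covariance. By Lemma 6.1, the sets $P_\lambda$ are pairwise disjoint. We give the vertices of $P_\lambda$ the type $\lambda$.

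*Step 2: Forming a typed graph.* Call a configuration *quiet* if no $E_\lambda$ occurs in it. The empty configuration is quiet. Since the sets $P_\lambda$ are disjoint, a maximal quiet configuration $Q$ has a simple description. It contains all random vertices outside $\bigcup_\lambda P_\lambda$. For each $\lambda$, its part $Q\cap P_\lambda$ is a maximal subset of $P_\lambda$ in which $E_\lambda$ does not occur. These parts can be chosen independently of one another.

Fix such a $Q$. Call a path *free* if each of its interior vertices has weight 1 or belongs to $Q$. Let $Y_Q$ be the typed graph on the random vertices outside $Q$, with an edge from $x$ to $y\neq x$ whenever there is a free path from $x$ to $y$. We claim that, for every vertex set $X$ of $Y_Q$,
$$Q\cup X\in R(\lambda,\mu)\quad\Longleftrightarrow\quad\lambda\leadsto_X\mu\ \text{ in }Y_Q.\tag{4}$$

Let $x$ be a vertex of $Y_Q$ of type $\lambda$. By maximality, $Q+x$ lies in $E_\lambda$, and by Step 1 it lies in no other $E_\mu$. A path showing $E_\lambda$ must use $x$. So there are free paths from $a_\lambda$ to $x$ and from $x$ to $b_\lambda$. This proves (4) from right to left.

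If there is a free path from $a_\mu$ to $x$, then $Q+x\in R(\mu,\lambda)\subseteq E_\mu$, and so $\mu=\lambda$. In the same way, a free path from $x$ to $b_\mu$ forces $\mu=\lambda$. Since $Q$ is quiet, (3) excludes free paths from any $a_\lambda$ to any $b_\mu$. Cutting a surviving path at its vertices in $X$ now proves (4) from left to right.

*Step 3: Every $Y_Q$ obeys the rules.* Suppose that an edge $(x,y)$ of $Y_Q$ has a banned pair of types $(\alpha,\delta)$. Then $Q+x+y$ lies in $R(O+\alpha,O+\delta)$, with $O$ as in (P3). The two events in (P3) are nested, so $Q+x+y\in R(O,O)$. This contradicts (4), because neither $x$ nor $y$ has a type in $O$.

Next, consider $\mathrm{Bridge}(\Theta;\alpha,\beta,\delta)$ with switch $\gamma$. Let $X$ have its types in $\Theta$, contain a vertex of type $\delta$, and satisfy $\alpha\leadsto_X\beta$. Since $\Pr E_\gamma>0$, the set $P_\gamma$ is not contained in $Q$. So $Y_Q$ has a vertex $g$ of type $\gamma$. By (4) and (P4), in the configuration $(Q\cup X)+g$, each terminal in the list
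$$a_\alpha,\ b_\beta,\ a_\gamma,\ b_\gamma,\ a_\delta,\ b_\delta$$
reaches the next one. Hence $B_\gamma$ occurs there.

The events $B_\gamma$ and $E_\gamma$ are independent, and $g$ is pivotal for $E_\gamma$. By Lemma 6.1, $g$ is not pivotal for $B_\gamma$. Therefore $Q\cup X\in B_\gamma$. Since the types of $X$ lie in $\Theta$, (4) gives $\alpha\leadsto_X\delta$, as the rule requires.

*Step 4: Every $Y_Q$ contains all six tracks.* Fix $j$. The configuration $\omega_j\cap\bigcup_{\mu\in O_j}P_\mu$ is quiet, so it extends to a maximal quiet configuration $Q$. All vertices of $\omega_j\setminus Q$ then have types in $\Lambda_j$. Since $Q\cup\omega_j\in R(I_j,Z_j)$, (4) shows that this particular $Y_Q$ contains a $j$-track.

This choice of $Q$ depends on $j$, so we must show that the choice does not matter. Let $Q,Q'$ be maximal quiet configurations that differ only inside one set $P_\mu$. Suppose that $Y_Q$ has a $j$-track with vertex set $X$. The set $X'=(Q\cup X)\setminus Q'$ has its types in $\Lambda_j+\mu$, and $Q'\cup X'$ contains $Q\cup X$. By (4), $X'$ contains a path of $Y_{Q'}$ from a type in $I_j$ to a type in $Z_j$.

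If $\mu\in\Lambda_j$, this path is a $j$-track. Otherwise, a visit to type $\mu$ would require both an edge from a type in $\Lambda_j$ to type $\mu$ and an edge back. This is impossible by $(*)$ and Step 3, so the path is again a $j$-track. Any two maximal quiet configurations are connected by a sequence of such changes, one for each type.

Now choose any maximal quiet $Q$, and delete the switch vertices from $Y_Q$. The resulting typed graph satisfies (R1)–(R3) and contains all six tracks. By Lemma 5.2, $\mathcal M$ halts. ∎

*Proof of Theorem 4.1.* Replace the product equations in (P2) and (P4) by ties, using Lemma 6.2. This gives a tie property that is computable from $\mathcal M$. Lemma 6.4 proves part 1. Lemmas 6.3 and 6.2 give the first network of part 2.

For the second network, split each vertex of weight $1/2$ into two vertices of weight 1. The first receives the incoming edges, and the second emits the outgoing edges. Join the first to the second by an edge of weight $1/2$. No score between sets of terminals changes. ∎

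## 7 Conclusions and Future Work

The four functions of Cohen and Zohar differ sharply in how far their properties can be known. For edge-weighted distance, Katz and hitting time, the hidden part of a network can be compressed, and every tie property can be checked. For directed reliability, no computable compression bound and no checking algorithm exist. This is so even on graphs with perfectly reliable edges, where three short axioms determine the function uniquely.

Our proof uses directed edges, a growing number of terminals and exact ties, and each of these leaves a question open. We do not know whether the theorem holds for undirected percolation. We do not know whether some fixed number of terminals already forces equivalent networks of unbounded size. Finally, it would be interesting to prove undecidability for unconditional polynomial inequalities between connection probabilities. Along the lines of this paper, that would require a quantitative form of Lemma 6.4 whose bounds do not depend on the size of the network.
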